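# Sharp Limits on the Speed of Softmax Policy Gradient Under Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy implementations of policy gradient weight states by their undiscounted frequencies, although the gradient calls for discounted ones. For tabular softmax policies with unique optimal actions, Wang, Zhou, He and Duan showed that both updates have error of order $1/t$ in episodic and in ergodic MDPs, and that either can have the smaller coefficient. We determine how far this comparison can go in each direction.

First, with $n$ states and initial distribution $d_0$, the ratio of the biased to the exact coefficient is at least $\frac1n\big(\sum_s\sqrt{d_0(s)}\big)^2$. This bound is sharp for every $d_0$ and every discount factor, in both settings. In particular, mismatch never accelerates asymptotic convergence under a uniform initial distribution.

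Second, we drop ergodicity and find the exact rate of the biased update in every communicating MDP with unique optimal actions. Its error is $\Theta\big((\log^{(k)}t)^{-\alpha}\big)$, where $\log^{(k)}$ is the $k$-fold logarithm, while the exact update keeps the rate $1/t$. The integer $k$ is given by minimum-cost spanning trees, and $\alpha$ by the invariant measure of a reduced Markov chain. Every pair $k\ge0$, $\alpha\in(0,1]$ occurs. The same pair governs finite rollout buffers almost surely.

## 1 Introduction

### 1.1 Problem Description and Motivation

The gradient of a discounted return is an average over the discounted state distribution. Most implementations average uniformly over a rollout buffer, and so use the undiscounted distribution (Thomas, 2014). Wang et al. (2025) measured the effect of this substitution on tabular softmax policies. They proved that the ratio of the biased to the exact objective error converges to an explicit number, and they gave examples on both sides of one.

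Their result raises two questions. The first is how much can be gained. The two distributions come from the same Markov chain, so their ratio is not arbitrary, but the formula does not show what constrains it.

The second is how much can be lost. In continuing tasks the formula divides by the stationary distribution of the optimal policy, and its proof assumes that every policy is ergodic. That assumption fails whenever the optimal policy eventually avoids some state. It also fails in every deterministic MDP with more than one state. The biased update remains well defined as long as the MDP is communicating, but the formula may then be infinite or undefined.

This paper answers both questions.

### 1.2 Related work

Nota and Thomas (2020) showed that the mismatched direction need not be a gradient. Zhang et al. (2022) observed that it can outperform its corrected version, and Che et al. (2023) proposed learning the correction factor. The closest work is Wang et al. (2025), whose comparison is stated in Section 2.2.

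For exact softmax gradients with a full-support initial distribution, global convergence is due to Agarwal et al. (2021). The $O(1/t)$ rate is due to Mei et al. (2020) and, for all constant stepsizes, Liu et al. (2024). The lower bounds of Li et al. (2021) and Laroche and Tachet des Combes (2022) concern long transients and do not change the asymptotic order.

For general state weights, Laroche and Tachet des Combes (2021) proved convergence when every state accumulates infinite weight. They bounded the error in terms of the accumulated weights and showed experimentally that on-policy weights can be very slow on chain-like tasks. Here we determine how those weights grow when the policy itself generates them. That softmax updates keep exploring every action was shown for stochastic bandits by Mei et al. (2024), and we use a deterministic analogue as a preliminary step.

Several tools are classical. The spanning-tree costs below are those of Freidlin and Wentzell (1984), also known as stochastic potentials (Young, 1993). Balancing orders of magnitude across cuts was used by Connors and Kumar (1989) for simulated annealing. There the rare transitions follow one prescribed schedule, whereas here each state has its own schedule, driven by its own visits. The circulation inequality in Appendix B is the one behind the vanishing of the Donsker–Varadhan (1975) functional at an invariant measure.

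### 1.3 Contributions

- **A sharp limit on acceleration.** We determine the closure of the set of possible coefficient ratios for every initial distribution and discount factor, in episodic and continuing MDPs (Theorem 2). The proof rests on an inequality between the two state distributions that holds for every policy (Theorem 1).
- **The exact rate in each communicating MDP.** We replace ergodicity by communication and obtain matching upper and lower bounds instance by instance (Theorem 3). The coefficient of Wang et al. is the simplest case. We also identify all rates that occur (Theorem 4). Two states already produce every power $t^{-\alpha}$ with $0<\alpha\le1$.
- **Finite rollout buffers.** The classification persists almost surely when the weights are empirical frequencies along one trajectory (Theorem 5).

### 1.4 Organization

Section 2 fixes the setting, and Section 3 states the results. Section 4 works out examples, and Section 5 concludes. The appendices contain the proofs.

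## 2 Background

### 2.1 Policy gradient methods

**Markov decision processes:** Let $\langle\mathcal S,\mathcal A,R,\mathbb P,\gamma,d_0\rangle$ be a finite MDP with $\gamma\in[0,1)$. An episodic MDP has an absorbing zero-reward state $z$, and we set $\tilde{\mathcal S}=\mathcal S\setminus\{z\}$. In a continuing MDP, $\tilde{\mathcal S}=\mathcal S$. Throughout, $n=|\tilde{\mathcal S}|\ge2$, $K=|\mathcal A|\ge2$, and $d_0$ is a strictly positive distribution on $\tilde{\mathcal S}$.

**Policy and performance metric:** A stationary policy $\pi$ has transition matrix $P^\pi$, discounted values $V^\pi$ and $Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and objective $J(\pi)=\sum_sd_0(s)V^\pi(s)$. For $s\in\tilde{\mathcal S}$, put

$$\mu_{\pi,\gamma}(s)=\sum_{j\ge0}\gamma^j\Pr\nolimits_\pi(s_j=s),\qquad \kappa_\pi=\sum_{s\in\tilde{\mathcal S}}\mu_{\pi,\gamma}(s),\qquad d_{\pi,\gamma}(s)=\frac{\mu_{\pi,\gamma}(s)}{\kappa_\pi}.$$

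Write $\delta_{s,a}=V^*(s)-Q^*(s,a)$ for the optimality gaps. The performance difference lemma (Kakade and Langford, 2002) gives

$$J^*-J(\pi)=\sum_{s\in\tilde{\mathcal S}}\mu_{\pi,\gamma}(s)\sum_a\pi(a|s)\,\delta_{s,a}.\tag{1}$$

**Softmax updates:** Let $\pi_t(a|s)\propto e^{\theta_{t,s,a}}$, with arbitrary finite initial logits. Given a constant stepsize $\eta>0$ and probability vectors $w_t$ on $\tilde{\mathcal S}$, the update is

$$\theta_{t+1,s,a}=\theta_{t,s,a}+\eta\,w_t(s)\,\pi_t(a|s)\,A^{\pi_t}(s,a).\tag{2}$$

Its objective error is $E_t=J^*-J(\pi_t)$.

### 2.2 Distribution mismatch

Let $d_\pi$ be the undiscounted state distribution. In a continuing MDP it is the stationary distribution of $P^\pi$. In an episodic MDP it is the vector of expected visits per episode, divided by the expected episode length.

The *normalized exact update* is (2) with $w_t=d_{\pi_t,\gamma}$. The *biased update* is (2) with $w_t=d_{\pi_t}$. We run both with the same $\eta$ and denote their errors by $E_t^{\mathrm e}$ and $E_t^{\mathrm b}$. Wang et al. (2025) use the following conditions.

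**Assumption 1 (Absorption).** The MDP is episodic, and every stationary policy reaches $z$ almost surely from every state.

**Assumption 2 (Ergodicity).** The MDP is continuing, and every $P^\pi$ is irreducible and aperiodic.

**Assumption 3 (Unique optimal action).** Each $s\in\tilde{\mathcal S}$ has exactly one action $a^*(s)$ with zero gap. The policy taking these actions is $\pi^*$.

Under Assumption 3 and either Assumption 1 or 2, their Theorem 2 and Corollary 1 state that

$$tE_t^{\mathrm e}\to C_{\mathrm e}:=\frac{\kappa_{\pi^*}(K-1)n}{\eta K},\qquad \frac{E_t^{\mathrm b}}{E_t^{\mathrm e}}\to\rho(\pi^*),\qquad\text{where }\ \rho(\pi):=\frac1n\sum_{s\in\tilde{\mathcal S}}\frac{d_{\pi,\gamma}(s)}{d_\pi(s)}.\tag{3}$$

## 3 Main results

### 3.1 Limit on acceleration

We start with a constraint that links the two distributions to $d_0$.

**Theorem 1 (Mismatch inequality).** *Let $\pi$ be any stationary policy. Under Assumption 1, let $d=d_\pi$. In a continuing MDP, let $d$ be any strictly positive invariant distribution of $P^\pi$. Then*

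$$\sum_{s\in\tilde{\mathcal S}}d_0(s)\,\frac{d(s)}{d_{\pi,\gamma}(s)}\le1.$$

*Proof.* See Appendix B.1.

Define

$$\beta(d_0)=\frac1n\Big(\sum_{s\in\tilde{\mathcal S}}\sqrt{d_0(s)}\Big)^2.$$

This number is at most one, with equality exactly when $d_0$ is uniform.

**Theorem 2 (Sharp range of the coefficient ratio).** *Let Assumption 3 and either Assumption 1 or 2 hold.*

1. *The limit in (3) satisfies $\rho(\pi^*)\ge\beta(d_0)$.*
2. *If $d_0$ is uniform, then $\rho(\pi^*)\ge1$, with equality if and only if $d_{\pi^*}=d_{\pi^*,\gamma}$.*
3. *Fix any $n$, $K$, $\gamma$ and $d_0$. Every number in $(\beta(d_0),\infty)$ equals $\rho(\pi^*)$ for some episodic MDP and for some continuing MDP that satisfy the assumptions.*

*Proof.* See Appendix B.2.

Thus accelerating instances exist precisely for nonuniform initial distributions. Under a uniform one, any mismatch at $\pi^*$ makes the biased update strictly slower.

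**Remark 1 (Other weights).** Theorem 2 is specific to on-policy weights. Minimizing $\frac1n\sum_sd_{\pi^*,\gamma}(s)/w(s)$ over all distributions $w$ gives $\beta(d_{\pi^*,\gamma})$, which is below one unless $d_{\pi^*,\gamma}$ is uniform. Better weights than the discounted ones therefore usually exist. With uniform $d_0$, the undiscounted weights are never among them.

### 3.2 Exact rates without ergodicity

We now replace Assumption 2 by a weaker condition.

**Assumption 4 (Communication).** The MDP is continuing, and every state can be reached from every other state under some policy.

Every softmax policy then has a unique, strictly positive stationary distribution. Write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, with $j=0$ meaning the identity. The rate is determined by the following finite data.

**Edges:** An *edge* is a pair $e=(s,s')$ of distinct states with $\mathbb P(s'|s,a)>0$ for some $a$. Its cost $c(e)$ and weight $q(e)>0$ are

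$$\big(c(e),q(e)\big)=\begin{cases}\big(0,\ \mathbb P(s'|s,a^*(s))\big)&\text{if }\mathbb P(s'|s,a^*(s))>0,\\[4pt]\Big(1,\ \displaystyle\sum_{a\ne a^*(s)}\frac{\mathbb P(s'|s,a)}{K\delta_{s,a}}\Big)&\text{otherwise.}\end{cases}$$

An edge thus costs one when it can be crossed only by a suboptimal action.

**Depths and levels:** Let $W(s)$ be the least total cost of a spanning tree directed toward $s$. Define the *depth* $\ell$ of a state, the maximal depth $k$, and the *level* $\lambda$ of an edge by

$$\ell(s)=W(s)-\min_{s'}W(s'),\qquad k=\max_s\ell(s)\le n-1,\qquad\lambda(s,s')=\ell(s)+c(s,s').$$

**Reduced chain:** Let $G_j$ be the graph on $\mathcal S$ formed by the edges of level at most $j$. Let $m\ge0$ be the least index for which $G_m$ is connected, ignoring directions. Call the components of $G_{m-1}$ *blocks*.

For distinct blocks, let $\bar q(B,B')$ be the total weight of the level-$m$ edges from $B$ to $B'$. Lemma 2 shows that $m\in\{k,k+1\}$ and that these rates define an irreducible continuous-time chain. Let $\xi>0$ be its invariant measure:

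$$\xi(B)\sum_{B'\ne B}\bar q(B,B')=\sum_{B'\ne B}\xi(B')\,\bar q(B',B).$$

Put $\xi(s)=\xi(B)$ for $s\in B$. If $m\ge1$, normalize by $\max\{\xi(s):\ell(s)=0\}=1$. The case $m=0$ occurs exactly when $P^{\pi^*}$ is irreducible, and there we take $\xi=\eta\,d_{\pi^*}$.

**Theorem 3 (Exact rates in communicating MDPs).** *Under Assumptions 3 and 4, the exact update satisfies $tE_t^{\mathrm e}\to C_{\mathrm e}$. The biased update behaves as follows.*

1. *If $m=k$, then*
$$\lim_{t\to\infty}E_t^{\mathrm b}\,\log^{(k)}t=\frac{K-1}{K}\sum_{s:\,\ell(s)=k}\frac{\mu_{\pi^*,\gamma}(s)}{\xi(s)}.\tag{4}$$
2. *If $m=k+1$, then*
$$E_t^{\mathrm b}=\Theta\big((\log^{(k)}t)^{-\alpha}\big),\qquad\alpha=\min_s\xi(s)\in(0,1].\tag{5}$$

*Proof.* See Appendix C.1.

We set $\alpha=1$ in the first case, so that the order in (5) covers both. For $m=0$, formula (4) recovers (3). The pair $(k,\alpha)$ does not depend on $\eta$, $d_0$ or the initial logits. When $k\ge1$, even the limit in (4) is independent of $\eta$.

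To relate $k$ to the ratio in (3), let $\pi^\varepsilon$ follow $\pi^*$ with probability $1-\varepsilon$ and act uniformly otherwise.

**Corollary 1 (Comparison without ergodicity).** *Under Assumptions 3 and 4:*

1. *$\rho(\pi^\varepsilon)=\Theta(\varepsilon^{-k})$ as $\varepsilon\to0$.*
2. *If some state is transient under $\pi^*$, then $k\ge1$, and hence $E_t^{\mathrm b}=\Omega(1/\log t)$.*
3. *$\liminf_tE_t^{\mathrm b}/E_t^{\mathrm e}\ge\beta(d_0)$.*

*Proof.* See Appendix C.2.

So the order of the pole of $\rho$ at $\pi^*$ is the number of logarithms in the true rate. The classification has no empty cases.

**Theorem 4 (Every rate occurs).** *For every integer $k\ge0$ and every $\alpha\in(0,1]$, there is a deterministic MDP with $2k+2$ states and two actions such that, for every $\gamma$, $d_0$ and $\eta$, Assumptions 3 and 4 hold and $E_t^{\mathrm b}=\Theta\big((\log^{(k)}t)^{-\alpha}\big)$.*

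*Proof.* See Appendix C.3.

### 3.3 Finite rollout buffers

Policies near $\pi^*$ may mix very slowly, so a finite buffer need not resemble $d_{\pi_t}$. The classification nevertheless survives.

Fix a buffer length $M\ge1$ and run one uninterrupted trajectory, with $s_{j+1}\sim P^{\pi_t}(s_j,\cdot)$ for $tM\le j<(t+1)M$. In (2), let $w_t$ be the empirical distribution of $s_{tM},\dots,s_{(t+1)M-1}$. Advantages are still exact.

**Theorem 5 (Rates along one trajectory).** *Under Assumptions 3 and 4, the following holds almost surely. If $m=k$, then $E_t\log^{(k)}t$ converges to the right side of (4). If $m=k+1$, then $E_t=(\log^{(k)}t)^{-\alpha+o(1)}$.*

*Proof.* See Appendix D.

## 4 Examples

All values in this section are computed analytically.

### 4.1 An ergodic two-state MDP

Wang et al. (2025) use $\gamma=0.7$ and action-independent transition rows $(0.95,0.05)$ and $(0.2,0.8)$. For $d_0=(p,1-p)$, direct computation gives

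$$\rho(\pi^*)=1-\tfrac{45}{38}(p-0.8).$$

Their accelerating case $p=0.99$ has ratio $0.775$. By Theorem 2, no MDP with this initial distribution can go below $\beta(d_0)\approx0.599$. At $p=1/2$ the ratio is about $1.355$.

### 4.2 A corridor

Take states $1,\dots,n$ on a line. The actions *stay*, *left* and *right* are deterministic and have rewards $0$, $-1$ and $-2$. A move into a wall leaves the state unchanged.

Staying is optimal, so every edge costs one. Hence $k=0$, $m=1$, and the blocks are single states. The rightward and leftward weights are $1/6$ and $1/3$, which gives $\xi(j)=2^{1-j}$ and

$$E_t^{\mathrm b}=\Theta\big(t^{-1/2^{\,n-1}}\big).$$

If both moves have reward $-1$, then $\xi$ is constant and the rate is $\Theta(1/t)$.

### 4.3 A reset chain

Take states $0,\dots,k$ with $k\ge1$. One action has reward $0$ and leads to state $0$. The other has reward $-1$ and leads from $j$ to $0$ or to $\min(j+1,k)$, each with probability $1/2$.

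Here $\ell(j)=j$ and $m=k$. The blocks are $\{0,\dots,k-1\}$ and $\{k\}$, with rate $1/4$ upward and $1$ downward. Thus $\xi(k)=1/4$, and

$$E_t^{\mathrm b}\sim\frac{2d_0(k)}{\log^{(k)}t}.$$

Every step leads to state $0$ with probability at least $1/2$. Therefore every policy satisfies

$$\|d_{\pi,\gamma}-d_\pi\|_1\le(1-\gamma)\sum_{j\ge0}2^{1-j}=4(1-\gamma).$$

### 4.4 Results and discussion

The corridor shows that the exponent of the biased update depends on the rewards of suboptimal actions. Those rewards do not enter (3) at all. The reset chain shows that a uniform $O(1-\gamma)$ mismatch bound does not control the rate. It holds there, yet for every $\gamma<1$ the biased update has $k$ logarithms and the exact update has none.

## 5 Conclusion

For tabular softmax policies with unique optimal actions, distribution mismatch can reduce the asymptotic error by at most the factor $1/\beta(d_0)$, and not at all under a uniform start. In the other direction, the ergodicity assumption behind the $1/t$ rate cannot be weakened to communication. The possible rates then form exactly the family $(\log^{(k)}t)^{-\alpha}$, and both parameters can be computed from the MDP. These results are asymptotic. They do not cover tied optimal actions or estimated advantages.

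## Appendix A. Auxiliary lemmas

We write $\Delta a_t=a_{t+1}-a_t$, and $a_t\sim b_t$ when $a_t/b_t\to1$. The letter $C$ denotes positive constants that do not depend on $t$. We use the following summation rule: if $b_t$ is nondecreasing and unbounded and $\Delta a_t=(L+o(1))\Delta b_t$, then $a_t/b_t\to L$.

Define the accumulated weights

$$\tau_t(s)=\eta\sum_{i<t}w_i(s),\qquad N_t(s,a)=\eta\sum_{i<t}w_i(s)\pi_i(a|s).$$

The first lemma extends the computation of Wang et al. (2025) to weights that may vanish or oscillate. The variables $e^{-\theta}$ and the use of the conserved logit sum follow their proof. Value convergence is Theorem 2 of Laroche and Tachet des Combes (2021), and we include a short argument for completeness.

**Lemma 1 (Statewise asymptotics).** *Consider (2) in a continuing MDP under Assumption 3, with any sequence of probability vectors $w_t$.*

1. *If $\tau_t(s)\to\infty$, then $N_t(s,a)\to\infty$ for every $a$.*
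2. *If $\tau_t(s)\to\infty$ for all $s$, then $\pi_t\to\pi^*$, and*
$$N_t(s,a)\sim\frac{\log\tau_t(s)}{K\delta_{s,a}}\quad(a\ne a^*(s)),\qquad E_t\sim\frac{K-1}{K}\sum_s\frac{\mu_{\pi^*,\gamma}(s)}{\tau_t(s)}.\tag{6}$$
3. *If in addition $E_t=O(\tau_t(s)^{-b})$ for some state $s$ and some $b>0$, then at that state*
$$N_t(s,a)=\frac{\log\tau_t(s)}{K\delta_{s,a}}+O(1)\quad(a\ne a^*(s)).$$

*Proof.* Fix $s$ and omit it from the notation. Put

$$h_t=\eta w_t(s),\quad A_t=A^{\pi_t},\quad Z_t=\sum_ae^{\theta_{t,a}},\quad y_t(a)=e^{-\theta_{t,a}},\quad u_t=1+\sum_{i<t}\frac{h_i}{Z_i}.$$

Let $\phi(v)=(e^v-1)/v$, with $\phi(0)=1$. Since $\pi_t(a)=1/(Z_ty_t(a))$, update (2) reads

$$\Delta y_t(a)=-A_t(a)\,\phi\big(-h_t\pi_t(a)A_t(a)\big)\,\Delta u_t.\tag{7}$$

Advantages are bounded and $h_t\le\eta$, so the factor $\phi$ lies between two positive constants. Also $\sum_a\pi_t(a)A_t(a)=0$, so $\prod_ay_t(a)$ is constant in $t$.

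*Part 1.* By (7), $y_t(a)\le Cu_t$. The constant product then gives $Z_t\le Cu_t^{K-1}$, and hence

$$\tau_t=\sum_{i<t}Z_i\Delta u_i\le Cu_t^K.$$

Thus $u_t\to\infty$, and

$$N_t(a)=\sum_{i<t}\frac{\Delta u_i}{y_i(a)}\ge\frac1C\sum_{i<t}\frac{\Delta u_i}{u_i}\ge\frac{\log u_t}{C}\to\infty.$$

*Part 2.* For real $v$ and $h\ge0$ we have $ve^{hv}\ge v$. Since $\pi_{t+1}(a)\propto\pi_t(a)e^{h_t\pi_t(a)A_t(a)}$, it follows that $\sum_a\pi_{t+1}(a)A_t(a)\ge0$ at every state. By policy improvement, $V^{\pi_t}$ increases to a limit $V_\infty\le V^*$, and the advantages converge.

A positive limiting advantage would, by (7), drive the positive number $y_t(a)$ to $-\infty$. Hence

$$R(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)V_\infty(s')\le V_\infty(s)\quad\text{for all }s,a,$$

which forces $V_\infty=V^*$. So $A_t(a)\to-\delta_a$, and (1) gives $\pi_t\to\pi^*$.

For $a\ne a^*$, the factor $\phi$ in (7) tends to one, so $y_t(a)\sim\delta_au_t$. The constant product gives

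$$Z_t\sim1/y_t(a^*)\sim c_0u_t^{K-1}$$

for some $c_0>0$. In particular $\Delta u_t\to0$, so

$$\Delta\tau_t=Z_t\Delta u_t=(c_0/K+o(1))\,\Delta(u_t^K).$$

Thus $\tau_t\sim c_0u_t^K/K$. For $a\ne a^*$ we obtain

$$\pi_t(a)\sim\frac1{K\delta_a\tau_t},\qquad\log y_t(a)=\frac{\log\tau_t}K+O(1).\tag{8}$$

The formula for $E_t$ follows from (1), because $\mu_{\pi_t,\gamma}\to\mu_{\pi^*,\gamma}\ge d_0>0$.

Next, $\Delta\log y_t(a)=-A_t(a)\Delta N_t(a)$, and

$$|A_t(a)+\delta_a|\le2\|V^*-V^{\pi_t}\|_\infty\le CE_t.$$

Summing over time and using (8),

$$\Big|\frac{\log\tau_t}K-\delta_aN_t(a)\Big|\le C+C\sum_{i<t}E_i\,\Delta N_i(a)\tag{9}$$

for large $t$. The right side is $o(N_t(a))$, which proves (6).

*Part 3.* By (6) and the hypothesis, $E_i\le Ce^{-b'N_i(a)}$ for some $b'>0$. Since $\Delta N_i(a)\le\eta$, the sum in (9) is at most $Ce^{b'\eta}\int_0^\infty e^{-b'v}\,dv<\infty$. ∎

For the second lemma we use the Markov chain tree theorem (Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.1). For an irreducible finite chain $P$, it states that the stationary probability of $s$ is proportional to $\sum_T\prod_{e\in T}P(e)$, where $T$ ranges over the spanning trees directed toward $s$. A *cut* is a nonempty proper subset of $\mathcal S$.

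**Lemma 2 (Balance of levels).** *Under Assumptions 3 and 4:*

1. *$d_{\pi^\varepsilon}(s)=\Theta(\varepsilon^{\ell(s)})$ as $\varepsilon\to0$.*
2. *For every cut $U$, the least level of an edge leaving $U$ equals the least level of an edge entering $U$.*
3. *Every component of every $G_j$ is strongly connected. Moreover, $m\in\{k,k+1\}$, there are at least two blocks, and the reduced chain is irreducible.*

*Proof.* Each edge has $P^{\pi^\varepsilon}(e)=\Theta(\varepsilon^{c(e)})$, so part 1 follows from the tree theorem. The stationary flow on $e$ is then $\Theta(\varepsilon^{\lambda(e)})$. The flows into and out of a cut are equal, which gives part 2.

For part 3, let $(s,s')$ be an edge of $G_j$, and let $U$ be the set reachable from $s'$ in $G_j$. No edge of $G_j$ leaves $U$, so by part 2 none enters it. Hence $s\in U$, and the components are strongly connected.

All levels are at most $k+1$, so $m\le k+1$. Edges leaving a state of depth $k$ have level at least $k$, so $m\ge k$. There are at least two blocks, by minimality of $m$ and because $n\ge2$. Finally, $G_m$ is strongly connected and its edges between blocks have level exactly $m$, so the reduced chain is irreducible. ∎

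## Appendix B. Proofs for Section 3.1

### B.1 Proof of Theorem 1

Write $P=P^\pi$ and $\kappa=\kappa_\pi$. Let $\sigma$ be the reciprocal of the expected episode length in the episodic case, and let $\sigma=0$ in the continuing case. In both cases $\sigma\le1/\kappa$. For $s'\in\tilde{\mathcal S}$,

$$d(s')=\sigma d_0(s')+\sum_{s\in\tilde{\mathcal S}}d(s)P(s,s'),\tag{10}$$

$$d_{\pi,\gamma}(s')=\frac{d_0(s')}\kappa+\gamma\sum_{s\in\tilde{\mathcal S}}d_{\pi,\gamma}(s)P(s,s').\tag{11}$$

Set $r=d_{\pi,\gamma}/d>0$ on $\tilde{\mathcal S}$, and let $\Gamma=\sum_sd_0(s)/r(s)$. We must show that $\Gamma\le1$.

Define $f(s,s')=d(s)P(s,s')$ for $s\in\tilde{\mathcal S}$ and $s'\in\mathcal S$. In the episodic case, also set

$$f(z,s')=\sigma d_0(s'),\qquad r(z)=1.$$

By (10), the inflow of $f$ equals its outflow at every state of $\tilde{\mathcal S}$, and therefore also at $z$. Hence $\sum_{s,s'}f(s,s')\log\frac{r(s)}{r(s')}=0$. Since $v-1\ge\log v$,

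$$D:=\sum_{s,s'\in\mathcal S}f(s,s')\Big(\frac{r(s)}{r(s')}-1\Big)\ge0.$$

Multiply (11) by $1/r(s')-1$ and sum over $s'\in\tilde{\mathcal S}$. The left side becomes $\sum_{s'}(d(s')-d_{\pi,\gamma}(s'))=0$. Terms with $s'=z$ may be added on the right because $r(z)=1$. This gives

$$0=\frac{\Gamma-1}\kappa+\gamma\sum_{s\in\tilde{\mathcal S}}\sum_{s'\in\mathcal S}f(s,s')\Big(\frac{r(s)}{r(s')}-r(s)\Big).$$

Over this range of indices, both $f(s,s')r(s)$ and $f(s,s')$ sum to one. The double sum is therefore $D$ with its $s=z$ terms removed, namely $D-\sigma(\Gamma-1)$. We conclude that

$$\Big(\frac1\kappa-\gamma\sigma\Big)(1-\Gamma)=\gamma D\ge0.$$

The first factor is at least $(1-\gamma)/\kappa>0$, so $\Gamma\le1$. ∎

### B.2 Proof of Theorem 2

Take $\pi=\pi^*$ above. The Cauchy–Schwarz inequality and Theorem 1 give

$$\Big(\sum_s\sqrt{d_0(s)}\Big)^2\le\Big(\sum_sr(s)\Big)\Big(\sum_s\frac{d_0(s)}{r(s)}\Big)\le\sum_sr(s).\tag{12}$$

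Dividing by $n$ proves part 1.

If $d_0$ is uniform and $\rho(\pi^*)=1$, the first inequality in (12) is tight, so $r$ is constant. A constant ratio of probability vectors equals one. The converse is immediate, which proves part 2.

For part 3, let transitions be independent of the action. At each state of $\tilde{\mathcal S}$, give one action reward $0$ and the others reward $-1$. Assumption 3 then holds. Choose a strictly positive distribution $\nu$ and a number $0<\varepsilon<\min_s\nu(s)$.

- In the continuing case, take $P=(1-\varepsilon)I+\varepsilon\mathbf 1\nu^\top$.
- In the episodic case, let state $s$ move to $z$ with probability $\varepsilon d_0(s)/\nu(s)$ and stay in place otherwise. Its expected number of visits is $\nu(s)/\varepsilon$.

These MDPs satisfy Assumptions 2 and 1, respectively. In both, $d_{\pi^*}=\nu$, and $d_{\pi^*,\gamma}\to d_0$ as $\varepsilon\to0$. Hence

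$$\rho(\pi^*)\to\frac1n\sum_s\frac{d_0(s)}{\nu(s)}.$$

This limit equals $\beta(d_0)$ for $\nu\propto\sqrt{d_0}$, and it is unbounded as $\nu$ varies. The ratio is continuous on the convex set of admissible pairs $(\nu,\varepsilon)$, so it takes every value above $\beta(d_0)$. ∎

## Appendix C. Proofs for Section 3.2

### C.1 Proof of Theorem 3

For the exact update, $w_t\ge(1-\gamma)d_0$, so Lemma 1 applies. Since $\pi_t\to\pi^*$, we have $\tau_t(s)\sim\eta t\,d_{\pi^*,\gamma}(s)$. Then (6) gives $tE_t^{\mathrm e}\to C_{\mathrm e}$.

For the biased update, define the accumulated flow on an edge by

$$F_t(s,s')=\sum_aN_t(s,a)\,\mathbb P(s'|s,a).$$

Let $F_t^{\rm out}(U)$ and $F_t^{\rm in}(U)$ be its totals over the edges leaving and entering a cut $U$. Each $w_i$ is invariant for $P^{\pi_i}$, so

$$F_t^{\rm out}(U)=F_t^{\rm in}(U).\tag{13}$$

We solve these equations asymptotically. All estimates below are for sufficiently large $t$.

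**Step 1: Every accumulated weight diverges.** The set $U=\{s:\tau_t(s)\to\infty\}$ is nonempty, because $\sum_s\tau_t(s)=\eta t$. Suppose it is a proper subset. Some edge leaves it, so $F_t^{\rm out}(U)\to\infty$ by Lemma 1(1). But $F_t^{\rm in}(U)\le\sum_{s\notin U}\tau_t(s)$ is bounded, contradicting (13).

Hence (6) holds. Put

$$x_t(s)=\log^{(m-\ell(s))}\tau_t(s),$$

which tends to infinity. By (6), an edge $e$ starting at $s$ has $F_t(e)\sim q(e)\tau_t(s)$ if its cost is zero, and $F_t(e)\sim q(e)\log\tau_t(s)$ if its cost is one. Both cases can be written as

$$F_t(e)\sim q(e)\exp^{(m-\lambda(e))}\big(x_t(s)\big).\tag{14}$$

Here $m-\lambda(e)\ge-1$, and $\exp^{(-1)}$ means $\log$. We also need the elementary inequality

$$\frac{\exp^{(i)}(p)}{\exp^{(i)}(p')}\ge e^{p-p'}\ge\frac p{p'}\qquad(i\ge1,\ p\ge p'\ge1).\tag{15}$$

**Step 2: All $x_t(s)$ are comparable.** Sort the states by decreasing $x_t$. Let $U$ be a nonempty proper initial segment, and put

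$$p=\min_Ux_t\ \ge\ p'=\max_{\mathcal S\setminus U}x_t.$$

Let $j$ be the common least level of this cut, given by Lemma 2(2). Since $G_m$ is connected, $j\le m$. By (14),

$$F_t^{\rm out}(U)\ge C^{-1}\exp^{(m-j)}(p),\qquad F_t^{\rm in}(U)\le C\exp^{(m-j)}(p').\tag{16}$$

The constants are uniform because there are finitely many edges. Now (13) gives $p\le Cp'$, directly if $j=m$ and through (15) otherwise. Applying this to all initial segments yields

$$\max_sx_t(s)\le C\min_sx_t(s).\tag{17}$$

**Step 3: $x_t$ is nearly constant on each block.** Sort the states of a block $B$ by decreasing $x_t$. Let $U$ be a nonempty proper initial segment of $B$, and put

$$p=\min_Ux_t\ \ge\ p'=\max_{B\setminus U}x_t.$$

The least level $j$ of the cut $U$ is now at most $m-1$, because $B$ is connected in $G_{m-1}$. Edges entering $U$ from outside $B$ have level at least $m$. By (14) and (17), each of them carries flow at most $Cp'$.

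Therefore (16) holds again. Since $m-j\ge1$, (13) and (15) give $p\le p'+C$. Writing $X_t(B)=\min_Bx_t$, we obtain

$$x_t(s)=X_t(B)+O(1)\qquad(s\in B).\tag{18}$$

**Step 4: The reduced chain.** Let $\bar Q$ be the generator with rates $\bar q$, and apply (13) to each block. A level-$m$ edge leaving $B$ carries flow $(q(e)+o(1))X_t(B)$. An edge of level $m+1$ carries flow $O(\log\|X_t\|)$. Hence

$$X_t^\top\bar Q=o(\|X_t\|).$$

Put $\zeta_t=\sum_BX_t(B)\big/\sum_B\xi(B)$. The left kernel of $\bar Q$ is spanned by $\xi$, so the map $v\mapsto v^\top\bar Q$ is injective on vectors with zero sum. It follows that

$$\|X_t-\zeta_t\xi\|\le C\|X_t^\top\bar Q\|,\tag{19}$$

and so $x_t(s)\sim\zeta_t\xi(s)$.

It remains to find $\zeta_t$. If $m=0$, then $\zeta_t=t$. Suppose $m\ge1$. Since $\eta t/n\le\max_s\tau_t(s)\le\eta t$,

$$\max_s\log^{(\ell(s))}x_t(s)=\max_s\log^{(m)}\tau_t(s)=\log^{(m)}t+O(1).$$

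By (17), the maximum is eventually attained at depth zero. Thus

$$\max_{\ell(s)=0}x_t(s)=\log^{(m)}t+O(1).\tag{20}$$

With the chosen normalization of $\xi$, in every case

$$x_t(s)\sim\xi(s)\log^{(m)}t.\tag{21}$$

**Step 5: The rate.** Suppose $m=k$. States of depth $k$ have

$$\tau_t(s)=x_t(s)\sim\xi(s)\log^{(k)}t.$$

All other states have $\tau_t(s)\ge e^{x_t(s)}$ and are negligible in (6). This proves (4).

Suppose $m=k+1$. Every edge between blocks then has level $k+1$, so it costs one and starts at depth $k$. In particular, every block contains a state of depth $k$. For such states,

$$\tau_t(s)=e^{x_t(s)}=(\log^{(k)}t)^{\xi(s)+o(1)}.$$

All other states have $\tau_t(s)\ge\exp^{(2)}(x_t(s))$, which exceeds every power of $\log^{(k)}t$. By (6),

$$E_t=(\log^{(k)}t)^{-\alpha+o(1)}.\tag{22}$$

**Step 6: Removing the $o(1)$.** Let $m=k+1$. By Step 5, the hypothesis of Lemma 1(3) holds at every state of depth $k$. Together with (18), this gives

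$$F_t(e)=q(e)X_t(B)+O(1)$$

for every edge $e$ leaving a block $B$. The exact balance (13) now yields $X_t^\top\bar Q=O(1)$. From (18), (19) and (20),

$$x_t(s)=\xi(s)\log^{(k+1)}t+O(1).$$

So $\tau_t(s)=\Theta\big((\log^{(k)}t)^{\xi(s)}\big)$ at depth $k$, and (6) gives (5). ∎

### C.2 Proof of Corollary 1

Part 1 follows from Lemma 2(1) and the bounds $(1-\gamma)d_0(s)\le d_{\pi,\gamma}(s)\le1$.

For part 2, suppose $k=0$. By Lemma 2(1), any limit point of $d_{\pi^\varepsilon}$ as $\varepsilon\to0$ is a strictly positive invariant distribution of $P^{\pi^*}$. Then no state is transient. The error bound follows from Theorem 3.

For part 3, let $\bar w_t=\tau_t/(\eta t)$ along the biased update. By (6) and the exact rate,

$$\frac{E_t^{\mathrm b}}{E_t^{\mathrm e}}\sim\frac1n\sum_s\frac{d_{\pi^*,\gamma}(s)}{\bar w_t(s)}.$$

We have $w_t^\top(P^{\pi^*}-I)=w_t^\top(P^{\pi^*}-P^{\pi_t})\to0$. Hence every limit point $d$ of $\bar w_t$ is invariant for $P^{\pi^*}$.

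If $d$ has a zero entry, the ratio tends to infinity along the corresponding subsequence. Otherwise Theorem 1 applies to $d$, and (12) bounds the subsequential limit below by $\beta(d_0)$. ∎

### C.3 Proof of Theorem 4

Take states $(i,j)$ with $i\in\{1,2\}$ and $0\le j\le k$. There are two actions.

- The first has reward $0$ and leads to $(i,0)$.
- The second has reward $-\alpha$ if $i=1$ and $-1$ if $i=2$. It leads to $(i,j+1)$ when $j<k$, and to $(3-i,0)$ when $j=k$.

The MDP is communicating. For every $\gamma$ we have $V^*=0$, so the first action is uniquely optimal, with gaps $\alpha$ and $1$.

The transitions are symmetric in $i$, so $d_{\pi^\varepsilon}(i,j)\propto(\varepsilon/2)^j$. Lemma 2(1) gives $\ell(i,j)=j$. Edges that keep $i$ fixed have level at most $k$, and the two remaining edges have level $k+1$.

Thus $m=k+1$, and the blocks are $B_i=\{(i,j):0\le j\le k\}$. Their rates are $\bar q(B_1,B_2)=1/(2\alpha)$ and $\bar q(B_2,B_1)=1/2$. Hence $\xi(B_1)=\alpha$ and $\xi(B_2)=1$, and (5) applies. ∎

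## Appendix D. Proof for Section 3.3

We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Section 12.15). Given adapted events, let $H_t$ count those that have occurred by time $t$, and let $Y_t$ be the sum of their one-step conditional probabilities. Almost surely, $Y_\infty<\infty$ implies $H_\infty<\infty$, and $Y_\infty=\infty$ implies $H_t/Y_t\to1$.

With the empirical weights,

$$F_t(s,s')=\frac\eta M\sum_{j<tM}\mathbf 1\{s_j=s\}\,P^{\pi_{\lfloor j/M\rfloor}}(s,s').$$

The policy $\pi_{\lfloor j/M\rfloor}$ is determined by the trajectory before time $j$. So $(M/\eta)F_t^{\rm out}(U)$ is the sum of the conditional probabilities of leaving $U$ during the first $tM$ steps. Likewise, $(M/\eta)F_t^{\rm in}(U)$ is the sum for entering $U$.

Along one trajectory, the numbers of exits and entries differ by at most one. Hence the following holds almost surely for every cut: $F_t^{\rm out}(U)$ diverges if and only if $F_t^{\rm in}(U)$ does, and in that case their ratio tends to one.

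Steps 1–5 of Appendix C.1 use (13) only through this weaker property. Lemma 1 holds for every weight sequence, so it applies pathwise. Those steps give (4) and (22), which proves Theorem 5. ∎
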